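# How Many Spirals Does a One-Round Nash Embedding Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contracted $n$-manifold can be made almost isometric in a single round, by appending pairs of coordinates that carry localized spirals with linear phases. Verma's first algorithm does this with exponentially many pairs, and standard decompositions of the metric give quadratically many. We show that the optimal number is $(2+o(1))n$. At every accuracy, $2n+\frac32n^{2/3}$ pairs suffice for any closed manifold, and $2n$ suffice for a parallelizable one. For $n\ge5$, a generic metric on any closed manifold requires at least $2n$, which is twice the number needed in the flat case. The excess over $2n$ depends on topology. Even-dimensional spheres with generic metrics need exactly $2n+1$ pairs, and complex projective spaces need $2n+\Omega(\sqrt n)$.

## 1 Introduction

A projection of a manifold to low dimension shortens its curves. Nash [Nas54] restores the lost length by winding the manifold along fine spirals, one after another. Each spiral needs the normals of the manifold produced by its predecessors, so the resulting map is hard to evaluate.

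Verma [Ver] gives two algorithmic versions of this construction. His second algorithm is sequential, like Nash's, and uses a number of dimensions that is roughly linear in $n$. His first applies all the spirals at once, in fresh coordinates. Its output is a short formula made of bump functions, sines and cosines of linear functions, but it uses $2^{O(n)}$ pairs of coordinates. His warm-up example, a flat manifold, uses only $n$ pairs. We ask how many pairs a one-round correction really needs on a curved manifold.

The best bounds we know of are quadratic. Near a point, a metric is a combination of $n(n+1)/2$ fixed squares of linear forms (see [DL16, CDS12]). Globally, one gets $n(n+1)$ pairs by running Verma's construction on a cover that can be colored with $n+1$ colors. Recent work on convex integration, such as [Ina26], concerns the regularity reached after infinitely many rounds. If arbitrary nonlinear phases are allowed, one can take them from a Nash–Kuiper map [Nas54, Kui55], but this only moves the sequential construction into the phases. We know of no earlier lower bound for general manifolds beyond the rank bound $n$.

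### 1.1 Our Contributions

We determine the worst-case number $s_n$ of coordinate pairs up to a lower-order term. For $n\ge5$,
$$2n+\Big\lfloor\frac{\sqrt n-1}{2}\Big\rfloor\ \le\ s_n\ \le\ 2n+\tfrac32n^{2/3}.$$
For generic metrics on parallelizable manifolds and on even-dimensional spheres, we determine the number exactly. In Verma's setting, the target dimension of the one-round embedding drops from $d+2^{O(n)}$ to at most $d+4n+3n^{2/3}$, where $d$ is the dimension of the initial projection. The constant $4$ is optimal.

Several of our tools have earlier sources. Lemma 6 adapts Bárány's nearest-point proof of the colorful Carathéodory theorem [Bár82]. It is closely related to the connectivity of deleted products [BSS81], and to homological results in [KM05, Wdo25]. The lower bound borrows general-position arguments from dimension theory. Its topological part combines Chern–Weil theory with the hook-shaped vanishing pattern of [BR87], and uses a counting lemma related to Kneser's theorem for codes [MZ15].

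## 2 One-Round Corrections

Let $M\subset\mathbb R^D$ be a manifold. Let $\Phi:\mathbb R^D\to\mathbb R^d$ be a linear map that embeds $M$ and strictly shortens its nonzero tangent vectors. Lemma 4 of [Ver] obtains such a map by random projection. The *deficit*
$$h(v):=\|v\|^2-\|\Phi v\|^2$$
is a Riemannian metric on $M$, and the appended coordinates have to supply it.

A spiral with amplitude $a$ and frequency vector $\ell\in\mathbb R^d$ is the map
$$t\mapsto \frac{a(t)}{\omega}\big(\sin(\omega\,\ell\cdot t),\ \cos(\omega\,\ell\cdot t)\big).$$
It adds $a^2(\ell\cdot v)^2+\omega^{-2}\,da(v)^2$ to the squared length of a vector $v\in\mathbb R^d$. The second term is made negligible by taking $\omega$ large. Spirals with disjoint supports can share a pair of coordinates, which we call a *channel*.

### 2.1 Counting Channels: Intuition

At every point, at least $n$ channels must be active. As we move along the manifold, their directions stop fitting $h$. A channel can change direction only while it is switched off, so each change occupies a spare channel along a hypersurface. In dimension $n$, up to $n$ of these hypersurfaces meet at a point. This suggests $n$ working channels and $n$ spare ones.

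If the tangent bundle is twisted, the $n$ working directions cannot be chosen consistently. Somewhat more than $n$ generic covector fields miss only a subspace of small dimension at each point, and we pay for all quadratic forms on that subspace. Balancing these two costs gives the term $n^{2/3}$.

## 3 Preliminaries

From now on we identify the manifold with its projection. Thus $M\subset\mathbb R^d$ is a smooth closed manifold (compact, without boundary) of dimension $n\ge2$, and $h$ is a smooth Riemannian metric on it. Every such pair arises as in Section 2. Indeed, take the graph of a smooth isometric embedding of $(M,h)$ [Nas56], and let $\Phi$ be the projection onto $\mathbb R^d$.

For a vector $\xi$, we write $\xi^2$ for the matrix $\xi\xi^{\mathsf T}$ and for the form $v\mapsto(\xi\cdot v)^2$. Matrices carry the Frobenius norm, and $\|Q\|_p$ is the norm of a form $Q$ restricted to $T_pM$.

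**Definition 1 (channel)** *A channel is a finite list of smooth functions $a_i:M\to\mathbb R$ and vectors $\ell_i\in\mathbb R^d$, with $a_ia_{i'}=0$ for $i\ne i'$. Its output is the sum of the corresponding spirals. Its field is $\xi:=\sum_ia_i\ell_i$.*

The line spanned by $\xi$ is locally constant on $\{\xi\neq0\}$. Appending the outputs of $m$ channels to $M$ gives an embedding in $\mathbb R^{d+2m}$. It adds $\sum_c\xi_c^2+O(\omega^{-2})$ to the induced metric.

**Definition 2 (spiral number)** *We say that $m$ channels suffice if there is a constant $C$ such that, for every $\epsilon>0$, there are $m$ channels with*
$$\|\xi_c(p)\|\le C\quad\text{and}\quad\Big\|\sum_{c=1}^m\xi_c(p)^2-h\Big\|_p\le\epsilon\qquad\text{for all }p\in M\text{ and all }c.\tag{1}$$
*The spiral number $s(M,h)$ is the least such $m$.*

**Remark 1** Up to a constant factor in $\epsilon$, the second condition in (1) says that all geodesic distances are restored to within $1\pm\epsilon$ for all large $\omega$. The first condition keeps the sensitivity of the correction to off-manifold noise bounded as $\epsilon\to0$. Verma's first algorithm satisfies both, since his correction matrices have norm at most $4$.

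**Definition 3 (generic deficit)** *Let $n\ge5$ and $m_0:=n(n-1)/2-1$. We call $h$ generic if, for all $\ell_1,\dots,\ell_{m_0}\in\mathbb R^d$, there are at most $m_0d$ points $p$ at which $h$ lies in the span of the forms $\ell_c^2|_{T_pM}$.*

**Remark 2** For every $M\subset\mathbb R^d$, the generic metrics form a dense $G_\delta$ set in the $C^\infty$ topology. See Appendix A.1.

## 4 The Construction

The channels are built in four steps, which Sections 5.1 and 5.2 make precise.

1. Write $h$ as a sum of $r$ squares of continuous fields and a positive semidefinite remainder of rank at most $\rho$.
2. Triangulate $M$ finely. At each vertex, record the directions of the $r$ fields and the eigenvectors of the remainder.
3. Take $m=n+r+\rho(\rho+1)/2$ channels. Assign weighted directions to them over the vertices, then over the edges, and so on. Over each simplex, use only directions recorded at its vertices.
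4. Smooth the square roots of the weights, and use them as amplitudes.

### 4.1 Main Result

**Theorem 4** *Let $M\subset\mathbb R^d$ and $h$ be as above.*

*i. For every integer $0\le\rho<n$,*
$$s(M,h)\le2n+\Big\lfloor\frac n{\rho+1}\Big\rfloor+\frac{\rho(\rho-1)}2.$$
*If $TM$ is a subbundle of a trivial bundle of rank $r$, then also $s(M,h)\le n+r$.*

*Suppose in addition that $n\ge5$ and $h$ is generic. Then:*

*ii. $s(M,h)\ge2n$.*

*iii. If $M$ is orientable and has nonzero Euler characteristic, then $s(M,h)\ge2n+1$.*

*iv. If $M$ is diffeomorphic to $\mathbb{CP}^{n/2}$ or to $\mathbb{CP}^{(n-1)/2}\times S^1$, then $s(M,h)\ge2n+\lfloor(\sqrt n-1)/2\rfloor$.*

The choices $\rho=1$ and $\rho=\lfloor n^{1/3}\rfloor$ give
$$s(M,h)\le\min\big\{\tfrac52n,\ 2n+\tfrac32n^{2/3}\big\}.$$
For $n\ge5$ and generic $h$, the spiral number is exactly $2n$ on parallelizable manifolds ($r=n$). It is exactly $2n+1$ on even-dimensional spheres ($r=n+1$).

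## 5 Proof

Sections 5.1 and 5.2 prove the upper bound. Section 5.3 shows that, for a generic deficit, the squares of the $m$ fields must approximately satisfy $n$ linear relations on a topologically essential set. Section 5.4 shows that so many relations force certain characteristic classes to vanish. The supporting lemmas are proved in the Appendix.

### 5.1 Splitting the Deficit

**Lemma 5** *Let $0\le\rho<n$ and $r=n-\rho+\lfloor n/(\rho+1)\rfloor$. There are continuous fields $\beta_1,\dots,\beta_r:M\to\mathbb R^d$, and a continuous field $B$ of positive semidefinite $d\times d$ matrices of rank at most $\rho$, such that*
$$H:=\sum_{i=1}^r\beta_i^2+B$$
*restricts to $h$ on $TM$. If $TM$ is a subbundle of a trivial bundle of rank $r$, the same holds with that $r$ and with $\rho=0$.*

Put $k:=r+\rho(\rho+1)/2$. Let $V_p$ be the span of the matrices $\beta_i(p)^2$ and of all symmetric matrices whose range lies in the range of $B(p)$. Then $H(p)\in V_p$ and $\dim V_p\le k$. Part (i) follows once we approximate $H$ with $m:=n+k$ channels.

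### 5.2 Assigning Directions to Channels

Let $A$ be a finite nonempty set of labels. A *selection* is a subset of $[m]\times A$ that has at most one pair $(c,a)$ for each $c$. We order selections by inclusion. A set of selections is regarded as a simplicial complex whose simplices are its chains.

**Lemma 6** *Let $V$ be a Euclidean space with $1\le\dim V\le k$. Let $y\in V$, $\eta>0$ and $m=n+k$. Let $u_{ca}\in V$, for $(c,a)\in[m]\times A$, be such that any $\dim V$ or fewer of them are linearly independent. Suppose that, for each $c$, the convex cone generated by $\{u_{ca}\}_{a\in A}$ is within distance $\eta$ of $y$. Then*
$$P:=\big\{\text{selections }\tau:\ \operatorname{dist}\big(y,\operatorname{cone}\{u_{ca}\}_{(c,a)\in\tau}\big)\le\eta\big\}$$
*is $(n-1)$-connected.*

**Recording directions.** Fix a small $\theta>0$. Triangulate $M$ so that $B$, $H$ and each $\beta_i^2$ vary by at most $\theta^2$ on every simplex.

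At a vertex $v$, diagonalizing $B(v)$ writes $H(v)$ as a sum of at most $r+\rho$ terms $\lambda_a\ell_a^2$ with $\|\ell_a\|=1$. Discard the terms with $\lambda_a<\theta$, and let $A_v$ label the rest. Different vertices get disjoint sets of labels. These sets are nonempty for small $\theta$. For a simplex $\sigma$, let $A_\sigma:=\bigcup_{v\in\sigma}A_v$. Choose one vertex $v_\sigma$ of $\sigma$, and put $y_\sigma:=H(v_\sigma)$.

For $a\in A_\sigma$, the matrix $\ell_a^2$ is within $2\theta$ of $V_{v_\sigma}$. This is immediate if $\ell_a^2=\beta_i(v)^2/\lambda_a$. Otherwise $\ell_a=B(v)\ell_a/\lambda_a$ is within $\theta$ of the range of $B(v_\sigma)$, and we compare $\ell_a^2$ with the square of the projection of $\ell_a$ onto that range. We can therefore choose
$$u^\sigma_{ca}\in V_{v_\sigma},\qquad\|u^\sigma_{ca}-\ell_a^2\|\le3\theta\qquad\big((c,a)\in[m]\times A_\sigma\big),$$
in the general position required by Lemma 6.

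**Admissible selections.** For nonnegative weights $w$ on $[m]\times A_\sigma$, write
$$T(w):=\sum w_{ca}\ell_a^2,\qquad T_\sigma(w):=\sum w_{ca}u^\sigma_{ca}.$$
Then
$$\|T(w)-T_\sigma(w)\|\le3\theta\|w\|_1,\qquad\|w\|_1=\operatorname{tr}T(w)\le\sqrt d\,\|T(w)\|.\tag{2}$$
For small $\theta$, it follows that $\|w\|_1\le2\sqrt d\,\|T_\sigma(w)\|$. So there is a constant $C_1\ge\max\operatorname{tr}H$, independent of $\theta$, such that $\|T_\sigma(w)-y_\sigma\|\le1$ implies $\|w\|_1\le C_1$. Put
$$\eta_\sigma:=(1+\dim\sigma)(6C_1+r+\rho+1)\,\theta,$$
and take $\theta$ so small that $\eta_\sigma<\min\{1,\min_M\|H\|\}$. Let $P_\sigma$ be the complex of Lemma 6 for the data $u^\sigma,y_\sigma,\eta_\sigma$. It has three properties.

- It is $(n-1)$-connected. The weights $\lambda_a$, $a\in A_{v_\sigma}$, placed in any one channel, reproduce $y_\sigma$ with error at most $(r+\rho+3C_1)\theta$. So Lemma 6 applies.
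- If $\sigma'$ is a proper face of $\sigma$, then $P_{\sigma'}\subset P_\sigma$. By (2), passing from $\sigma'$ to $\sigma$ increases the error of a weight vector by at most $6C_1\theta+\theta^2$.
- It does not contain the empty selection.

**Gluing.** By the first two properties and induction on the skeleta, there is a continuous map $g:M\to\bigcup_\sigma P_\sigma$ with $g(\sigma)\subset P_\sigma$ for every $\sigma$.

For each selection $\tau$ in this union, fix one $\sigma$ with $\tau\in P_\sigma$. Fix also weights $w(\tau)$, supported in $\tau$, with $\|T_\sigma(w(\tau))-y_\sigma\|\le\eta_\sigma$. If $\tau$ also lies in $P_{\sigma'}$, then $\sigma$ and $\sigma'$ share a vertex, because $\tau$ is nonempty. Hence
$$\|T(w(\tau))-H(p)\|\le3C_1\theta+\eta_\sigma+2\theta^2=O(\theta)\qquad\text{for all }p\in\sigma'.$$

Extend $w$ affinely over chains, and put $b:=w\circ g$. Then $\|b(p)\|_1\le C_1$ and $\|T(b(p))-H(p)\|=O(\theta)$. The support of $b(p)$ lies in the largest member of a chain, which is a selection. Thus $b_{ca}b_{ca'}=0$ for $a\ne a'$.

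Finally, approximate each $\sqrt{b_{ca}}$ uniformly by a smooth function supported in $\{b_{ca}>0\}$. These amplitudes and the vectors $\ell_a$ form $m$ channels. They satisfy (1) with $C=\sqrt{C_1}+1$ and $\epsilon=O(\theta)$. This proves part (i).

### 5.3 A Generic Deficit Forces $n$ Relations

Assume now that $h$ is generic, and that $m\le m_0$ channels suffice with constant $C$. Genericity enters only through the next lemma, which says that fixed directions can serve only a small region.

**Lemma 7** *For every $\gamma>0$ there is $t(\gamma)\in(0,\gamma)$ with the following property. Let $\Gamma\subset M$ be connected, and let $\ell_1,\dots,\ell_m$ be unit vectors. Suppose that for each $p\in\Gamma$ there are vectors $\xi_c$ with*
$$\|\xi_c\|\le C,\qquad\operatorname{dist}(\xi_c,\mathbb R\ell_c)\le t(\gamma),\qquad\Big\|\sum_c\xi_c^2-h\Big\|_p\le t(\gamma).$$
*Then $\operatorname{diam}\Gamma\le\gamma$.*

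We work in $\mathbb R^L=\mathbb R^d\times(\mathbb R^d)^m$, with the compact sets
$$\mathcal K:=\Big\{(p,\xi):\ p\in M,\ \|\xi_c\|\le C,\ \sum_c\xi_c^2\ge h/2\text{ on }T_pM\Big\},$$
$$\mathcal Z:=\big\{(p,\xi)\in\mathcal K:\ \dim\operatorname{span}\{\xi_c^2|_{T_pM}\}_c\le m-n\big\}.$$
Near $\mathcal K$, let $\pi(x,\xi)$ be the point of $M$ nearest to $x$.

**Proposition 8** *Let $\mathbb F$ be a field and let $0\ne u\in H^n(M;\mathbb F)$. Then $\pi^*u$ is nonzero on every neighborhood of $\mathcal Z$. In particular, $\mathcal Z$ is nonempty.*

**Proof:** Suppose that $\pi^*u$ vanishes on a neighborhood of $\mathcal Z$.

*Step 1: a set that cannot be avoided.* Take a compact polyhedral neighborhood $\mathcal P$ of $\mathcal K$ inside the domain of $\pi$. Triangulate it so finely that $\pi^*u$ vanishes on the union $\mathcal Q$ of the closed simplices that meet $\mathcal Z$. Let $\mathcal Q'$ be the union of $\mathcal Q$ and the $(n-1)$-skeleton. Since $H^n(\mathcal Q',\mathcal Q)=0$, the class also vanishes on $\mathcal Q'$.

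Let $W$ be the union of the simplices of the barycentric subdivision that miss $\mathcal Q'$. Then $\dim W\le L-n$ and $W\cap\mathcal Z=\emptyset$. Moreover, $\mathcal P\setminus W$ deformation retracts onto $\mathcal Q'$, so $\pi^*u$ vanishes on $\mathcal P\setminus W$. Choose $0<\delta_0<\operatorname{dist}(W,\mathcal Z)$ so that the $\delta_0$-neighborhood of $\mathcal K$ lies in $\mathcal P$.

For small $\epsilon$, channels satisfying (1) define a map
$$\zeta:M\to\mathcal K,\qquad\zeta(p):=(p,\xi_1(p),\dots,\xi_m(p)).$$
Every continuous map $\zeta'$ within $\delta_0$ of $\zeta$ must meet $W$, because $\pi\circ\zeta'$ is homotopic to the identity. We will construct one that does not.

*Step 2: choosing shifts.* For $p\in M$, unit vectors $\ell=(\ell_1,\dots,\ell_m)$ and $\gamma\ge0$, define
$$S^\gamma(p,\ell):=\Big\{(q,\xi)\in\mathcal K:\ \|q-p\|\le\gamma,\ \operatorname{dist}(\xi_c,\mathbb R\ell_c)\le\gamma\text{ for all }c,\ \Big\|\sum_c\xi_c^2-h\Big\|_q\le\gamma\Big\}.$$
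If the forms $\ell_c^2|_{T_pM}$ span at most $m-n$ dimensions, then $S^0(p,\ell)\subset\mathcal Z$. Otherwise $S^0(p,\ell)$ is semialgebraic of dimension at most $n-1$. Indeed, writing $\xi_c=a_c\ell_c$, the vector $(a_c^2)_c$ lies in an affine subspace of that dimension.

For $i=1,\dots,m+1$ in turn, we choose positive numbers $\delta_i\le\delta_{i-1}/2$, $\gamma_i$ and $t_i$, a finite set $E_i\subset\mathbb R^L$ of vectors shorter than $\delta_{i-1}/2$, and a Lipschitz function $\chi_i:\mathbb R^L\to[0,1]$. None of these will depend on $\epsilon$.

Given the earlier choices, let $\mathcal F_i$ be the finite family of Lipschitz maps
$$z\mapsto z+\sum_{i'<i}\chi_{i'}(z)e_{i'},\qquad e_{i'}\in E_{i'}.$$
Each of them moves points by less than $\delta_0$. For every $(p,\ell)$ there is a vector $e$, shorter than $\delta_{i-1}/2$, such that $F(S^0(p,\ell))+e$ misses $W$ for all $F\in\mathcal F_i$. If $S^0(p,\ell)\subset\mathcal Z$, take $e=0$. Otherwise the bad vectors lie in finitely many Lipschitz images of $W\times S^0(p,\ell)$. This product has dimension less than $L$, so the bad vectors form a null set.

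The same $e$ works, with a positive margin, for $S^\gamma(p,\ell)$ when $\gamma$ is small. That set contains $S^{\gamma/2}(p',\ell')$ for all $(p',\ell')$ near $(p,\ell)$. By compactness we can therefore choose $E_i$, $\gamma_i$ and $\delta_i$ so that every $(p,\ell)$ has some $e\in E_i$ with
$$\operatorname{dist}\big(F(S^{\gamma_i}(p,\ell))+e,\ W\big)\ge\delta_i\qquad\text{for all }F\in\mathcal F_i.\tag{3}$$

Next choose $t_i$ with $2t_i\le t(\gamma_i)$, and with $3t_i<t_{i-1}$ if $i>1$. Let $\chi_i(x,\xi)$ equal $0$ when some $\|\xi_c\|$ equals $2t_i$, and equal $1$ when no $\|\xi_c\|$ lies in $[t_i,3t_i]$.

*Step 3: applying the shifts.* Take channels satisfying (1), with $\epsilon\le t_{m+1}$ small enough for Step 1. Let $O_i\subset M$ be the open set on which no $\|\xi_c\|$ equals $2t_i$, and let $\Gamma$ be a component of $O_i$. On $\Gamma$, each field either stays shorter than $2t_i$, or never vanishes and so stays on one line. By Lemma 7, $\zeta(\Gamma)\subset S^{\gamma_i}(p,\ell)$ for some $(p,\ell)$. Let $e_i(\cdot)$ be constant on $\Gamma$, equal to the vector given by (3). Outside $O_i$, give it any value in $E_i$. Put
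$$\zeta'(p):=\zeta(p)+\sum_{i=1}^{m+1}\chi_i(\zeta(p))\,e_i(p).$$
This map is continuous, because $\chi_i\circ\zeta$ vanishes outside $O_i$. It is within $\delta_0$ of $\zeta$.

Fix $p\in M$. The $m$ numbers $\|\xi_c(p)\|$ miss one of the $m+1$ disjoint intervals $[t_i,3t_i]$, and for that $i$ we have $\chi_i(\zeta(p))=1$. By (3), the first $i$ shifts take $\zeta(p)$ to a point at distance at least $\delta_i$ from $W$. The remaining shifts have total length less than $\delta_i$. So $\zeta'$ misses $W$, contradicting Step 1. ∎

Part (ii) follows. If $2n-1$ channels sufficed, we could apply the proposition with $\mathbb F=\mathbb Z/2$, since $2n-1\le m_0$ for $n\ge5$. At each point of $\mathcal K$, some $n$ of the covectors $\xi_c|_{T_pM}$ are linearly independent, and then so are their squares. Thus $\mathcal Z$ would be empty, a contradiction.

### 5.4 The Effect of Topology

Write $m=2n+j$ with $j\ge0$. Let $Z_j$ be the set of $n$-planes $E\subset\mathbb R^m$ on which the squares of the $m$ coordinate functions span at most $n+j$ dimensions. It is a real algebraic subset of the Grassmannian.

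For a partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$, the *Schur class* $s_\lambda$ of a real vector bundle is the Schur polynomial in the Chern roots of its complexification. We use real coefficients.

**Lemma 9** *If $\lambda_{2j+1}>j$, then the class $s_\lambda$ of the tautological bundle vanishes on a neighborhood of $Z_j$. In the oriented Grassmannian, the real Euler class vanishes on a neighborhood of the preimage of $Z_0$.*

Send a point $(x,\xi)$ near $\mathcal K$ to the image of the injective map
$$T_{\pi(x,\xi)}M\to\mathbb R^m,\qquad v\mapsto(\xi_c\cdot v)_c.$$
This takes $\mathcal Z$ into $Z_j$, and it pulls the tautological bundle back to $\pi^*TM$. So the corresponding classes of $\pi^*TM$ vanish near $\mathcal Z$.

**Proof of part (iii).** Here $n$ is even, so $n\ge6$ and $2n\le m_0$. If $2n$ channels sufficed, the Euler class of $M$ would contradict Proposition 8.

**Proof of part (iv).** For $n\le8$ this is part (ii). For $n\ge9$, put
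$$j:=\Big\lfloor\frac{\sqrt n-3}2\Big\rfloor,\qquad a:=j+1,\qquad b:=\lfloor j/2\rfloor+1,\qquad N:=\lfloor n/2\rfloor.$$
Then $2n+j\le m_0$, and
$$4ab\le2(j+1)(j+2)=\frac{(2j+3)^2-1}2\le N.$$
Let $\lambda$ have $2a$ rows of length $2b$. Then $\lambda_{2j+1}=2b>j$.

Let $x$ generate $H^2(\mathbb{CP}^N;\mathbb Z)$. Stably, the Chern roots of $TM\otimes\mathbb C$ are $x$ and $-x$, each repeated $N+1$ times [MS74]. Their complete symmetric functions $\mathsf h_i$ have generating series $(1-x^2z^2)^{-(N+1)}$, so those of odd degree vanish. The Jacobi–Trudi determinant therefore splits into two equal blocks:
$$s_\lambda(TM)=\det(\mathsf h_{2b-i+i'})_{i,i'\le2a}=\Big(\det(\mathsf h_{2(b-i+i')})_{i,i'\le a}\Big)^2=s_{(b^a)}(\underbrace{1,\dots,1}_{N+1})^2\,x^{4ab}.$$
The coefficient is positive because $a\le N+1$.

Multiply this class by $x^{N-4ab}$, and also by the generator of $H^1(S^1)$ if $n$ is odd. The result is a nonzero class $u\in H^n(M;\mathbb R)$. If $2n+j$ channels sufficed, $\pi^*u$ would vanish near $\mathcal Z$, contrary to Proposition 8. Hence $s(M,h)\ge2n+j+1$, which completes the proof of Theorem 4.

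## 6 Conclusion

Applying all of Nash's corrections at once costs only linearly many dimensions. Up to lower-order terms, a curved $n$-manifold needs $n$ channels to supply the metric and $n$ more to change directions.

Two questions remain open. We place the worst-case excess over $2n$ between the orders $\sqrt n$ and $n^{2/3}$, but do not determine it. Also, our construction takes the manifold as known, and we give no bound on the time needed to compute the amplitudes from a sample.

## References

[Bár82] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152, 1982.

[BR87] A. Berele and A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Advances in Mathematics*, 64:118–175, 1987.

[BSS81] I. Bárány, S. Shlosman, and A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.*, 23:158–164, 1981.

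[CDS12] S. Conti, C. De Lellis, and L. Székelyhidi Jr. h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. *Abel Symposia*, 7, 2012.

[DL16] C. De Lellis. The masterpieces of John Forbes Nash Jr. arXiv:1606.02551, 2016.

[FH91] W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

[Ina26] D. Inauen. Flexibility of codimension one $C^{1,\theta}$ isometric immersions. arXiv:2603.08382, 2026.

[KM05] G. Kalai and R. Meshulam. A topological colorful Helly theorem. *Advances in Mathematics*, 191:305–311, 2005.

[Kui55] N. Kuiper. On $C^1$-isometric imbeddings, I, II. *Indag. Math.*, 17:545–556, 683–689, 1955.

[MS74] J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

[MZ15] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Information Theory*, 61, 2015.

[Nas54] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

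[Nas56] J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63:20–63, 1956.

[OS17] T. Ohmoto and M. Shiota. $C^1$-triangulations of semialgebraic sets. *Journal of Topology*, 10, 2017.

[Ver] N. Verma. Towards an algorithmic realization of Nash's embedding theorem. Manuscript, UC San Diego.

[Wdo25] R. Wdowinski. Hall's theorem for reconfigurations and higher dimensional topological connectedness. Preprint, 2025.

## A Appendix

### A.1 Generic Deficits Are Dense

Put $q:=m_0d+1$. Let $\mathcal G$ be the finite-dimensional space of symmetric $d\times d$ matrices of polynomials of degree less than $q$. Its members take arbitrary values at any $q$ distinct points.

Fix a metric $h_0$, and consider the equations
$$(h_0+f)(p_i)=\sum_{c=1}^{m_0}b_{ic}\,\ell_c^2\quad\text{on }T_{p_i}M,\qquad i=1,\dots,q.$$
The unknowns are $f\in\mathcal G$, distinct points $p_i\in M$, vectors $\ell_c$ and real numbers $b_{ic}$. The derivative with respect to $f$ is onto. Since $n(n+1)/2=m_0+n+1$, the solutions form a manifold of dimension
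$$\dim\mathcal G+qn+m_0d+qm_0-q(m_0+n+1)=\dim\mathcal G-1.$$
Its projection to $\mathcal G$ is a null set. Hence $h_0+f$ is generic for almost every small $f$.

The nongeneric metrics form a countable union of closed sets, obtained by bounding the $\ell_c$, the $b_{ic}$ and the reciprocal distances between the $p_i$. This proves Remark 2. ∎

### A.2 Proof of Lemma 5

The linear maps $\mathbb R^n\to\mathbb R^r$ whose kernel has dimension at least $\rho+1$ form a finite union of submanifolds of codimension at least
$$(\rho+1)(r-n+\rho+1)=(\rho+1)\big(\lfloor n/(\rho+1)\rfloor+1\big)>n.$$
By transversality, some bundle map $J:TM\to\mathbb R^r$ has kernel of dimension at most $\rho$ everywhere. In the second case of the lemma, take $J$ injective.

Let $S:=J^*J$, with the adjoint taken with respect to $h$. By compactness, there is $\kappa>0$ such that at most $\rho$ eigenvalues of $S$ are below $\kappa$ at any point. Using functional calculus, put $J':=J\max(S,\kappa)^{-1/2}$. Then
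$$I-J'^*J'=I-\min(S/\kappa,1)$$
is continuous, positive semidefinite and of rank at most $\rho$. So $h$ is the sum of the squares of the $r$ components of $J'$ and a positive semidefinite form of rank at most $\rho$. Extend these forms to $\mathbb R^d$ by orthogonal projection onto $T_pM$. ∎

### A.3 Proof of Lemma 6

For a selection $\tau$, let $z(\tau)$ be the point of its cone nearest to $y$. The cone of the empty selection is $\{0\}$. If $\tau\subset\tau'$, then either $z(\tau')=z(\tau)$ or $z(\tau')$ is strictly closer to $y$.

Let $z=z(\tau)$ for some $\tau\notin P$, and put $\nu:=y-z$. Then $\nu\cdot z=0$, and $\nu\cdot u_{ca}\le0$ for all $(c,a)\in\tau$. So $z$ is a positive combination of vectors of $\tau$ that lie in $\nu^\perp$. By general position, the vectors $u_{ca}$ in $\nu^\perp$ are independent and number at most $k-1$. The support $\tau_z$ of this combination therefore depends only on $z$, and $|\tau_z|\le k-1$.

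Call $(c,a)$ *improving* if $\nu\cdot u_{ca}>0$. Every channel $c$ has an improving pair. Otherwise its cone would lie in the half-space $\{\nu\cdot u\le0\}$, whose distance from $y$ is $\|\nu\|>\eta$. A selection containing $\tau_z$ has nearest point $z$ exactly when it contains no improving pair.

Now add the missing selections to $P$, one at a time. Group them by their nearest point $z$, and treat the groups in order of increasing $\|y-z\|$, breaking ties arbitrarily. Begin each group with $\tau_z$. Adding a selection attaches a cone over its link, which consists of the comparable selections already present.

- When $\tau_z$ is added, its link consists of the supersets of $\tau_z$ that contain an improving pair. Deleting the non-improving pairs outside $\tau_z$ is an order-preserving deformation retraction. Its image is the barycentric subdivision of a join of $m-|\tau_z|\ge n+1$ nonempty finite sets. So the link is $(n-1)$-connected. Up to homotopy, we attach only cells of dimension at least $n+1$.
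- When a later member of the group is added, every selection in its link contains $\tau_z$. The link is a cone with apex $\tau_z$, so the homotopy type does not change.

At the end we have all selections. They form a cone with apex $\emptyset$, which is contractible. Cells of dimension at least $n+1$ do not affect homotopy groups in degrees at most $n-1$. Hence $P$ is $(n-1)$-connected. ∎

### A.4 Proof of Lemma 7

Suppose the lemma fails for some $\gamma$ along a sequence of tolerances tending to zero. Pass to a subsequence along which the unit vectors converge to $\ell_1,\dots,\ell_m$, and the closures of the sets $\Gamma$ converge in the Hausdorff metric. The limit set is connected and has diameter at least $\gamma$, so it is infinite.

The vectors $\xi_c$ are bounded. Hence, at each point $p$ of the limit set, a further subsequence gives $h=\sum_ca_c^2\ell_c^2$ on $T_pM$ for some numbers $a_c$. Since $m\le m_0$, this contradicts Definition 3. ∎

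### A.5 Proof of Lemma 9

We first show that vectors whose squares span few dimensions have their quadratic relations confined to a small subspace.

**Lemma 10** *Let $\mathcal V$ be a finite set of nonzero, pairwise nonparallel vectors that span an $n$-dimensional space. Suppose that their squares span at most $n+j$ dimensions. Then some subset $\mathcal S\subset\mathcal V$, with span $K$, satisfies*
$$\dim K\le2j,\qquad\dim K+|\mathcal V\setminus\mathcal S|\le n+j.$$

**Proof:** Start with $\mathcal S=\emptyset$. Throughout, let $K$ be the span of $\mathcal S$, and let $U$ be the span of the squares of its members. While the squares of the vectors outside $\mathcal S$ are linearly dependent modulo $U$, move a minimal dependent set $v_1,\dots,v_t$ into $\mathcal S$.

Before such a move, we have $\sum c_iv_i^2\in U$ with all $c_i\ne0$. The move increases $\dim U$ by $t-1$. Let $e$ be the increase in $\dim K$. The linear functionals that vanish on the old $K$, evaluated at $v_1,\dots,v_t$, give an $e$-dimensional subspace of $\mathbb R^t$. The nondegenerate form $\sum c_ix_i^2$ vanishes on this subspace, so $e\le\lfloor t/2\rfloor$.

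If $t\le2$, the $v_i$ are independent, so the range of $\sum c_iv_i^2$ is their span. This range lies in the old $K$, and hence $e=0$. In all cases, therefore, $t-1\ge3e/2$.

When the process stops,
$$n+j\ge\dim U+|\mathcal V\setminus\mathcal S|\ge\tfrac32\dim K+|\mathcal V\setminus\mathcal S|.$$
Since $\mathcal V$ spans, we also have $\dim K+|\mathcal V\setminus\mathcal S|\ge n$. Both claims follow. ∎

**Curvature along $Z_j$.** For an $n$-plane $E\subset\mathbb R^m$, let $\alpha_c$ be the projection onto $E$ of the $c$-th coordinate vector. Then $E^\perp$ is the space of linear relations among the $\alpha_c$. The standard connection on the tautological bundle has curvature
$$\Omega=\sum_\nu\psi_\nu\wedge\psi_\nu^{\mathsf T}.\tag{4}$$
Here $\nu$ runs through an orthonormal basis of $E^\perp$. The $E$-valued one-form $\psi_\nu$ is the $E$-component of $d\nu$, for any extension of $\nu$ to a section of $E^\perp$.

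Partition $Z_j$ into finitely many smooth semialgebraic strata, on each of which every subfamily of the $\alpha_c$ has constant rank. Fix a stratum, and restrict all forms to it. For $I\subset[m]$, the relations supported on $I$ form a smooth subbundle $R_I\subset E^\perp$. Extending $\nu\in R_I$ within $R_I$ gives
$$\psi_\nu=\sum_{c\in I}\alpha_c\,d\nu_c.\tag{5}$$

At a point of the stratum, apply Lemma 10 to one representative of each line spanned by a nonzero $\alpha_c$. Let $I_0$ consist of the indices $c$ for which $\alpha_c$ is zero or parallel to a member of $\mathcal S$. Let $I_1,\dots,I_q$ be the remaining parallel classes. The spaces $R_{I_0},\dots,R_{I_q}$ are mutually orthogonal, and their dimensions sum to $m-\dim K-q$. Their orthogonal complement in $E^\perp$ has dimension $\dim K+q-n\le j$.

Use a basis adapted to this decomposition in (4). If $\nu\in R_{I_i}$ with $i\ge1$, then (5) shows that $\psi_\nu$ is a scalar one-form times a vector. Its term in (4) vanishes. If $\nu\in R_{I_0}$, then $\psi_\nu$ takes values in $K$. Thus
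$$\Omega=\Omega_0+\sum_{i=1}^j\psi_i\wedge\psi_i^{\mathsf T},\tag{6}$$
where the values of $\Omega_0$ are operators with range in $K$, and $\dim K\le2j$. For $j=0$ this says $\Omega=0$, so the Euler form vanishes on every stratum.

**The Schur form.** Let $f:=|\lambda|$. By Chern–Weil theory and Schur–Weyl duality [MS74, FH91], the class $s_\lambda$ is represented by a constant multiple of
$$\operatorname{tr}\big(\Pi_\lambda\,\Omega^{\otimes f}\big).$$
Here $\Pi_\lambda$ projects $E^{\otimes f}$ onto its $\lambda$-isotypic component under the symmetric group.

Expand $\Omega^{\otimes f}$ using (6). The components of each $\psi_i$ anticommute. So, after a reordering of the tensor factors, each term has range in a subspace
$$K^{\otimes f_0}\otimes\Lambda^{f_1}E\otimes\cdots\otimes\Lambda^{f_j}E.$$
Only diagrams with at most $2j$ rows occur in $K^{\otimes f_0}$. By Pieri's rule, each exterior power adds at most one box to each row. Hence every diagram $\mu$ in the representation generated by this subspace has $\mu_{2j+1}\le j$. If $\lambda_{2j+1}>j$, then $\Pi_\lambda$ annihilates every term, and the Schur form vanishes on every stratum.

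**From forms to classes.** Every compact semialgebraic set has a semialgebraic triangulation whose simplices are $C^1$ maps [OS17]. On a dense open subset of its domain, such a simplex of $Z_j$ maps locally into a single stratum. Our forms therefore pull back to zero on every simplex. They integrate to zero over every cycle, so their real cohomology classes vanish on $Z_j$. For the Euler class, we lift the triangulation to the oriented Grassmannian.

Finally, a compact semialgebraic subset of the Grassmannian is a deformation retract of some neighborhood. The classes vanish on that neighborhood as well. ∎
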